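# How Many Tokens Must a Pruned Cache Keep? Attention on Independent Inputs is $(\log n/\log\log n)^{2d}$-Sparse

Claude

*Autonomous unpublished manuscript*

## Abstract

Deng, Song, Xiong and Yang proposed a window of size $n^C$ for sparse attention on $n$ tokens with independent bounded entries, and applied it to KV-cache pruning. We determine how far the window of a pruned cache can be reduced. The tokens have a density on $[-1,1]^d$ that is bounded above and below, the dimension $d\ge2$ is fixed, and the target output error is $1/\mathrm{poly}(n)$.

- Some $O((\log n/\log\log n)^{2d})$ of the original tokens suffice for all queries, with no reweighting. Earlier guarantees for unweighted pruning need polynomially many tokens.
- For generic weights, **no pruning rule can keep asymptotically fewer**, even when the query–key matrix has rank one.
- With one scalar bias per kept token, the optimal size becomes $\Theta((\log n/\log\log n)^{r})$, where $r$ is the query–key rank.

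The main step shows that a random sample contains $O(t^{2d})$ points whose plain average reproduces all its moments of degree below $t$ to accuracy $t^{-\Omega(t)}$.

## 1 Introduction

The simplest way to make attention cheaper is to delete tokens. A pruned KV cache keeps a set $S$ of tokens, and every query runs the usual softmax over $S$.

Deng, Song, Xiong and Yang [DSXY24] study sparse attention on inputs with independent bounded entries. They bound the entrywise error of the top-$k$ attention matrix by $n^{o(1)}/k$, so that $k=n^C$ gives polynomially small error. They argue that $k=o(\log n)$ fails in Frobenius norm. They then recommend a window proportional to $n^C$ and test it on the pruning method StreamingLLM [XTC+24].

Later guarantees for unweighted pruning also have error of order $1/k$ at best [KSH+25, LAK26, Coh26]. Faster decay is known when the kept tokens are reweighted [SM26]. This leaves the following question.

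> *On independent bounded inputs, what is the smallest pruned cache that reproduces the attention output?*

**Our Contributions.** We answer this up to a constant factor, as a function of the accuracy $\epsilon$ and the weight norm $R$ of [DSXY24]. The answer is expressed through

$$\tau:=\frac{\log(1/\epsilon)}{\log\big(\log(1/\epsilon)/R\big)}.$$

- A set of $O(\tau^{2d})$ tokens suffices, and the same set serves all query–key matrices of norm at most $R$ (Section 4).
- Every pruning rule needs $\Omega(\tau^{2d})$ tokens. In particular, for $C<1/4$ the best error at window $n^C$ is $\exp(-\Theta(n^{C/(2d)}\log n))$ (Section 5).
- With score biases, $\Theta(\tau^r)$ tokens are necessary and sufficient. Forbidding biases therefore at least squares the cache size (Section 6).
- On the same inputs, top-$k$ attention has constant output error for every $k=o(n)$ (Section 7).

The upper bound for pruning is an existence result. All bounds treat $d$ as a constant.

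## 2 Related Work

**Sparsity of Attention.** Tzachristas et al. [TDT+25] show that, for Gaussian scores of fixed variance, top-$k$ attention needs a linear window to retain most of the mass. Yang and Li [YL26] observe that the analysis of [DSXY24] controls neither the retained mass nor the output. Shi and Gu [SG26] study how much the choice of subset can gain when the softmax weights are forced.

**Attention Coresets.** Thinning and discrepancy give unweighted coresets for worst-case inputs [CGS+25, KSH+25]. Liberty, Andoni and Kleiner [LAK26] obtain size $O(\sqrt d\,e^{\rho+o(\rho)}/\epsilon)$ for queries of norm $\rho$, with a nearly matching lower bound when the key dimension is large. Cohen [Coh26] sharpens their bounds. WildCat [SM26] reaches superpolynomial accuracy with $n^{o(1)}$ keys by reweighting them and recombining the values. Lower bounds for weighted or general summaries appear in [CFI+26, HAP+26].

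To our knowledge, no earlier result gives polylogarithmic dependence on $1/\epsilon$ for unweighted pruning, or a tight separation from weighted pruning. Such dependence is impossible on worst-case inputs (Remark 4.3).

## 3 Preliminary

**Assumption.** Fix $d\ge2$ and $\Lambda\ge1$, and let $\mathcal X=[-1,1]^d$.

- **Independent tokens.** The rows $x_1,\dots,x_n$ of $X$ are i.i.d. with law $\mu$.
- **Bounded density.** The law $\mu$ has a density on $\mathcal X$ with values in $[1/\Lambda,\Lambda]$.

Independent uniform entries are an example. Any other bound on the entries can be absorbed into the weights.

**Attention Computation.** Write $W_QW_K^\top/\sqrt d=R\,W$ with $\|W\|_F=1$. The $d\times d$ matrices $W$ and $W_V$ are fixed, and $r:=\operatorname{rank}W$. The scale $R\ge1$ may grow with $n$.

**Definition 3.1.** For a probability measure $\nu$ on $\mathcal X$ and $x\in\mathcal X$, let

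$$Z_\nu(x):=\int e^{Rx^\top Wy}\,d\nu(y),\qquad M_\nu(x):=\int y\,e^{Rx^\top Wy}\,d\nu(y),\qquad o_\nu:=M_\nu/Z_\nu .$$

Let $\mu_S$ be the uniform measure on $(x_j)_{j\in S}$, and let $\mu_n:=\mu_{[n]}$. Row $i$ of exact attention is $o_{\mu_n}(x_i)^\top W_V$. Define

$$\mathsf{err}(\nu):=\max_{i\in[n]}\big\|W_V^\top\big(o_\nu(x_i)-o_{\mu_n}(x_i)\big)\big\|_\infty .$$

**Problem Definition I: Pruning.** Let $k_{\rm prune}(\epsilon)$ be the least $|S|$ with $\mathsf{err}(\mu_S)\le\epsilon$. The set may depend on the whole input and on the weights.

**Problem Definition II: Pruning with Biases.** Adding a bias $b_j$ to every score of the kept token $j$ replaces $\mu_S$ by $\nu\propto\sum_{j\in S}e^{b_j}\delta_{x_j}$. Let $k_{\rm bias}(\epsilon)$ be the least $|S|$ for which some biases give $\mathsf{err}(\nu)\le\epsilon$.

**Definition 3.2.** The pair $(R,\epsilon)$ is *admissible* if

$$C_0R\le\log(1/\epsilon)\le n^{1/(8d)},$$

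where $C_0$ is a sufficiently large constant.

Unless stated otherwise, constants depend only on $d,\Lambda,W,W_V$. *With high probability* means with probability $1-o(1)$ as $n\to\infty$, simultaneously for all admissible pairs.

## 4 Theoretical Insight I: Polylogarithmically Many Tokens Suffice

**Theorem 4.1.** With high probability, there is $S\subseteq[n]$ with $|S|=O(\tau^{2d})$ such that

$$\big\|W_V^\top\big(o_{\mu_S}(x)-o_{\mu_n}(x)\big)\big\|_\infty\le\epsilon$$

for every $x\in\mathcal X$ and every $W$ with $\|W\|_F\le1$.

This follows by Taylor expansion from a statement about the sample alone. Let $\mathcal P_t$ be the space of polynomials of degree less than $t$ in each variable. Write $\nu(P)=\int P\,d\nu$ and $\|P\|=\max_{\mathcal X}|P|$.

**Theorem 4.2.** There are integers $K_0,t_0$, depending only on $d$ and $\Lambda$, such that the following holds with high probability. For every power of two $t\in[t_0,n^{1/(8d)}]$, there is $S\subseteq[n]$ with $|S|=K_0t^{2d}$ and

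$$|\mu_S(P)-\mu_n(P)|\le t^{-t/(8d)}\|P\|\qquad\text{for all }P\in\mathcal P_t .$$

*Proof sketch.* Moving an exact equal-weight cubature rule to the nearest tokens displaces its nodes by about $n^{-1/d}$. This can be far larger than the allowed error, so the displacements must cancel.

We reserve placeholder points on a sequence of shrinking Chebyshev grids. A fixed-point argument and a rounding step choose all the other tokens, leaving a polynomially small error. We then replace the placeholders by tokens, one grid at a time. A grid used $L$ times offers enough choices to reduce the error to $t^{-\Omega(L)}$. This is small enough for the next grid, which lies further inside the cube and is used $2L$ times. The last grid has $L=t$. Appendix C proves both theorems in full. ∎

**Remark 4.3.** Independence and boundedness alone do not suffice, since a deterministic matrix has independent entries. Let $W_V=I$, let a $2\epsilon$ fraction of the tokens equal $\mathbf 1_d$, and let the rest be $0$. The query $0$ outputs the plain average. The fraction of kept tokens equal to $\mathbf 1_d$ must therefore lie in $[\epsilon,3\epsilon]$, which forces $|S|\ge1/(3\epsilon)$.

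## 5 Theoretical Insight II: No Pruning Rule Can Keep Fewer

**Theorem 5.1.** Suppose that $W_V$ is invertible and that $W$ has no zero column. With high probability, every finitely supported probability measure $\nu$ on $\mathcal X$ with $\mathsf{err}(\nu)\le\epsilon$ has an atom of mass $O(\tau^{-2d})$. Consequently,

$$k_{\rm prune}(\epsilon)=\Theta(\tau^{2d}).$$

*Proof sketch.* Accuracy on the $n$ actual queries forces $\nu$ to match the moments of $Wy$ up to degree $\Theta(\tau)$. Some linear function of $Wy$ is maximized at a single corner of the cube. Polynomials in this function detect a neighborhood of that corner of width $\tau^{-2}$ and mass $\tau^{-2d}$. The measure $\nu$ must put an atom there, and that atom must be light. Every atom of $\mu_S$ has mass at least $1/|S|$. See Appendix D for the full proof. ∎

Substituting into the definition of $\tau$ gives two consequences.

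**Corollary 5.2.** Under the hypotheses of Theorem 5.1, the following hold with high probability.

- **Part 1.** Fix $\gamma>0$ and let $R=O(\sqrt{\log n})$. Then
$$k_{\rm prune}(n^{-\gamma})=\Theta\big((\log n/\log\log n)^{2d}\big).$$
- **Part 2.** Fix $R$ and $C\in(0,1/4)$. Then
$$\min_{|S|\le n^C}\mathsf{err}(\mu_S)=\exp\big(-\Theta(n^{C/(2d)}\log n)\big).$$

Here the constants may also depend on the fixed parameters.

**Discussion.** The lower bound permits the rule to know all queries, to repeat tokens, and to synthesize new tokens in the cube. It also applies when $r=1$. Thus a single rank-one head is as hard to prune, up to constants, as all heads at once. The bound concerns one set shared by the queries, and does not apply to masks chosen separately for each row.

## 6 Theoretical Insight III: One Bias per Token Replaces $2d$ by the Rank

**Theorem 6.1.** Suppose that $W_V$ is invertible. With high probability:

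- **Part 1.** $k_{\rm bias}(\epsilon)=\Theta(\tau^r)$.
- **Part 2.** Suppose also that $W$ has no zero column. If $k$ tokens achieve error $\epsilon$ with biases in an interval of length $b$, then $ke^b=\Omega(\tau^{2d})$.

*Proof sketch.* The upper bound is the standard combination of Taylor expansion and Carathéodory's theorem. If there are too few tokens, some low-degree polynomial in $Wy$ vanishes on all of them, and its square violates moment matching. Part 2 follows from Theorem 5.1. See Appendices C.1 and D.1 for the full proof. ∎

## 7 Theoretical Insight IV: Top-$k$ Selection Does Not Approximate the Output

**Proposition 7.1.** Fix $R$, let $W_V$ be invertible, and let $k=o(n)$. With high probability, some output entry of renormalized top-$k$ attention has error $\Omega(1)$.

*Proof.* With high probability, some token $x_i$ has $q:=W^\top x_i$ with $\|q\|_1=\Omega(1)$. Every corner cube of fixed side contains a constant fraction of the tokens. Hence the top $k$ tokens $y$ of row $i$ satisfy $\langle q,y\rangle\ge(1-o(1))\|q\|_1$, and so does any weighted average of them.

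The opposite orthant also contains a constant fraction of the tokens. Each of them has $\langle q,y\rangle\le0$ and exact attention weight at least $e^{-2dR}/n$. Therefore $\langle q,o_{\mu_n}(x_i)\rangle\le(1-\Omega(1))\|q\|_1$. The two averages differ by $\Omega(1)$, and $W_V$ is invertible. ∎

**Discussion.** Main Result 3 in the appendix of [DSXY24] is displayed with the value matrix, but its proof bounds only the entries of the attention matrix. Proposition 7.1 shows that the bound does not extend to outputs.

## 8 Conclusion and Future Discussion

We determined the optimal size of a pruned cache on independent inputs with bounded density, both with and without biases.

**Takeaway 1: Polynomial accuracy does not need a polynomial window.** On these inputs the optimal window is $(\log n/\log\log n)^{2d}$. It is attained by matching moments.

**Takeaway 2: Rare tokens determine the cost of equal weights.** A cache must represent a rare corner without overweighting it. Without biases, it can do so only by keeping many other tokens.

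**Future Direction 1: Efficient selection.** Our proof uses the second moment method. We do not know whether a set of the optimal size can be found in polynomial time.

**Future Direction 2: Wider ranges.** Our matching bounds do not cover windows $n^C$ with $C\ge1/4$, or a dimension that grows with $n$.

---

# Appendix

## A More Related Work

Bernstein [Ber37] proved that equal-weight quadrature of degree $t$ on an interval needs order $t^2$ nodes. Our corner argument adapts his endpoint obstruction. Lemma C.2 adapts the fixed-point method of Bondarenko, Radchenko and Viazovska [BRV13], which Dai and Feng [DF19] extended to doubling weights. Lemma C.4 is a weighted Bernstein inequality of a standard kind [MT00]. In these works the nodes may be placed freely, whereas ours must belong to a given sample.

Exponentially accurate cancellation is known for random partitions and subset sums [KKLO86, Lue98], and for random vectors with independent coordinates [TMR20]. Here the moment vectors lie on a $d$-dimensional surface in a space of growing dimension $t^d$. We use a spread distribution on solutions, a notion we take from [FKNP21]. Reserving pieces to remove successively smaller errors follows the absorption method in combinatorics. Taylor expansion of attention is used as in [AS23].

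## B Preliminary

### B.1 Notations

In the appendices, $c$ and $C$ are positive constants that may change between occurrences. They do not depend on $C_0$. We take $n$ sufficiently large.

For $x,y\in\mathcal X$ we have $|x^\top Wy|\le d$. Put $\chi:=\log(1/\epsilon)/R\ge C_0$. Then

$$\tau\log\chi=\log(1/\epsilon),\qquad \sqrt\chi\le\tau/R\le\chi. \tag{1}$$

### B.2 Basic Facts

**Fact B.1** (see [Riv90]). Let $p$ be a univariate polynomial of degree at most $t$ with $|p|\le1$ on $[-1,1]$.

- **Part 1** (Markov). $|p'|\le t^2$ on $[-1,1]$.
- **Part 2.** $|p(y)|\le\cosh(tv)$ whenever $|y|\le\cosh v$.
- **Part 3.** The absolute values of the coefficients of $p$ sum to at most $C^t$.
- **Part 4.** The Lagrange polynomials for the nodes $\cos\frac{(2i-1)\pi}{2t}$, $i\in[t]$, satisfy $\sum_i|\ell_i|\le1+\frac2\pi\log t$ on $[-1,1]$.

We apply these facts to multivariate polynomials one variable at a time.

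**Fact B.2** (consequence of Brouwer's theorem). Let $\Gamma:\mathbb R^m\to\mathbb R^m$ be continuous. If $\langle\Gamma(v),v\rangle>0$ on a sphere centered at the origin, then $\Gamma$ has a zero.

### B.3 Probability and Rounding Tools

**Fact B.3.** With high probability, every axis-parallel box $B\subseteq\mathcal X$ of volume at least $n^{-1/3}$ satisfies $\mu(B)/2\le\mu_n(B)\le2\mu(B)$.

Indeed, the Vapnik–Chervonenkis inequality gives $\sup_B|\mu_n(B)-\mu(B)|\le n^{-2/5}$ with high probability.

**Lemma B.4** (a form of [BF81]). Let $\mathcal V_1,\dots,\mathcal V_m$ be finite families of vectors of $\ell_1$ norm at most $\Delta$, and let $\bar v_j\in\operatorname{conv}\mathcal V_j$. There are $v_j\in\mathcal V_j$ with $\|\sum_j(v_j-\bar v_j)\|_\infty\le2\Delta$.

*Proof.* Write each $\bar v_j$ as a convex combination. Call a vector *floating* if its weight lies in $(0,1)$, and suppose that $f>0$ vectors float. At most $f/2$ families contain floating vectors. Call a coordinate *heavy* if its absolute values over the floating vectors sum to more than $2\Delta$. Fewer than $f/2$ coordinates are heavy.

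We can therefore vary the floating weights, preserving each family's total and each heavy coordinate of the weighted sum, until a weight reaches $0$ or $1$. Repeat until nothing floats. A coordinate does not change while it is heavy, and changes by at most $2\Delta$ afterwards. ∎

## C Upper Bounds

### C.1 Main Result 1: From Moments to Attention

*Proof of Theorem 4.1.* Choose a power of two $t\in[32d\tau,64d\tau)$. For large $C_0$, Eq. (1) gives $t_0\le t\le\log(1/\epsilon)\le n^{1/(8d)}$. Take $S$ from Theorem 4.2.

Fix $x$ and $W$, and let $p(y)$ be the Taylor polynomial of $e^{Rx^\top Wy}$ of degree $t-2$. Both $p$ and $y_ap$, for $a\in[d]$, lie in $\mathcal P_t$ and are bounded by $e^{dR}$. The Taylor remainder is at most $e^{dR}(edR/(t-1))^{t-1}$. By Eq. (1),

$$t^{-t/(8d)}\le\chi^{-2\tau}=\epsilon^2,\qquad \Big(\frac{edR}{t-1}\Big)^{t-1}\le\chi^{-(t-1)/2}\le\epsilon^2 .$$

Thus $Z_{\mu_S}-Z_{\mu_n}$ and each entry of $M_{\mu_S}-M_{\mu_n}$ are at most $3e^{dR}\epsilon^2$ in absolute value. Since $Z_{\mu_S}\ge e^{-dR}$ and $\|o_{\mu_n}\|_\infty\le1$,

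$$\|o_{\mu_S}(x)-o_{\mu_n}(x)\|_\infty\le6e^{2dR}\epsilon^2\le6\epsilon^{2-2d/C_0}.$$

For large $C_0$, the error is at most $\epsilon$ after multiplication by $W_V^\top$. ∎

*Proof of the upper bound in Theorem 6.1.* Polynomials of degree at most $t-2$ in $Wy$, together with their products with $y_1,\dots,y_d$, span a space of dimension at most $(d+1)t^r$. By Carathéodory's theorem, some probability measure on at most $(d+1)t^r+1$ tokens agrees with $\mu_n$ on this space. The same Taylor estimate applies. ∎

### C.2 Main Result 2: Matching the Moments of a Sample

Fix a power of two $t\in[t_0,n^{1/(8d)}]$ and put $k=K_0t^{2d}$. The constant $K_0$ is chosen in Appendix C.4, and $t_0$ is taken sufficiently large. Set

$$\alpha=\frac1{8d},\qquad h=\frac1{t^3\log^2t},\qquad I=[t]^d .$$

**Grids.** Let $L_0$ be the least power of two that is at least $16d(d+2)$. The *levels* are $L=L_0,2L_0,\dots,t$. Define

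$$\lambda_L=\min\Big\{\frac{L\log t}{2dL_0},\,t\Big\},\qquad\rho_L=\frac1{\cosh(\lambda_L/t)},\qquad z_i^L=\rho_L\Big(\cos\frac{(2i_a-1)\pi}{2t}\Big)_{a\in[d]}\quad(i\in I).$$

Then $\lambda_L\ge4\pi$ and $1/2\le\rho_L\le1-5h$. Let $\ell_i^L\in\mathcal P_t$ be the Lagrange polynomials of this grid. The placeholders are

$$\sigma_L=L\sum_{i\in I}\delta_{z_i^L},\qquad\sigma=\sum_L\sigma_L .$$

**Errors as displacements.** For $b\in(\mathbb R^d)^I$ and $y,y'\in\mathcal X$, define

$$\langle b,P\rangle_L=\sum_ib_i\cdot\nabla P(z_i^L),\qquad \Psi_L(y,y')_i=(y'-y)\int_0^1\ell_i^L\big(y+s(y'-y)\big)\,ds .$$

Interpolating $\nabla P$ on the grid gives the exact identity

$$P(y')-P(y)=\langle\Psi_L(y,y'),P\rangle_L\qquad(P\in\mathcal P_t).\tag{2}$$

The effect of displacing one copy of the grid by $\xi\in(\mathbb R^d)^I$ is therefore

$$F_L(\xi):=\sum_i\Psi_L(z_i^L,z_i^L+\xi_i).$$

Fix disjoint index sets in advance: $\mathcal I_0$ of size at least $n/3$, and $\mathcal I_L$ of size at least $n/(3\log n)$ for each level. We use three lemmas, proved in Appendices C.3–C.5.

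**Lemma C.1** (Interpolation). For each level $L$:

- **Part 1.** $\sum_i|\ell_i^L(y)|\le t^{L/(2L_0)}\log^dt$ for all $y\in\mathcal X$.
- **Part 2.** The map $G_L(\xi):=F_L(\xi)-\xi$ vanishes at $0$ and is $\frac18$-Lipschitz in $\ell_\infty$ on $\{\|\xi\|_\infty\le5h\}$.

**Lemma C.2** (Initial set). Outside an event of probability $e^{-n^c}$, the conclusion of Fact B.3 implies the following. There are $S_0\subseteq\mathcal I_0$ and $b$ with $\|b\|_\infty\le h$ such that

$$\sum_{j\in S_0}P(x_j)+\sigma(P)-k\mu_n(P)=\langle b,P\rangle_{L_0}\qquad(P\in\mathcal P_t).$$

**Lemma C.3** (Absorption). For each level $L$, the following holds with probability at least $1-e^{-n^c}$. For every $b$ with $\|b\|_\infty\le h$, there are tokens $z_i^L+\xi_{l,i}$, for $(l,i)\in[L]\times I$, with distinct indices in $\mathcal I_L$ and

$$\Big\|\frac1L\sum_{l=1}^LF_L(\xi_l)-b\Big\|_\infty\le2t^{-\alpha L}h .$$

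*Proof of Theorem 4.2.* By Fact B.3 and a union bound, the conclusions of these lemmas hold with high probability for all $t$ and $L$. Before level $L$, we maintain a set $S$ and a vector $b$ with $\|b\|_\infty\le h$ such that

$$\sum_{j\in S}P(x_j)+\sum_{L'\ge L}\sigma_{L'}(P)-k\mu_n(P)=\langle b,P\rangle_L\qquad(P\in\mathcal P_t).$$

Lemma C.2 starts the induction.

Apply Lemma C.3 to the target $-b/L$. This target depends on the sample, which is allowed because the lemma holds for all targets at once. Add the resulting tokens to $S$ and remove $\sigma_L$. By Eq. (2), the right side becomes $\langle b',P\rangle_L$, where

$$b'=b+\sum_lF_L(\xi_l),\qquad\|b'\|_\infty\le2Lt^{-\alpha L}h .$$

If $L<t$, interpolation gives $\langle b',P\rangle_L=\langle b'',P\rangle_{2L}$ with $b''_j=\sum_i\ell_j^{2L}(z_i^L)\,b'_i$. We have

$$\|b''\|_\infty\le t^d\cdot t^{L/L_0}\log^dt\cdot2Lt^{-\alpha L}h\le t^{d+2-\alpha L/2}h\le h .$$

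The first step uses Lemma C.1, the second uses $1/L_0\le\alpha/2$, and the third uses $L\ge16d(d+2)$. This continues the induction.

After level $L=t$, no placeholders remain. Taking $P=1$ gives $|S|=k$. By Markov's inequality,

$$k\,|\mu_S(P)-\mu_n(P)|\le dt^{d+2}\|P\|\cdot2t^{1-\alpha t}h\le k\,t^{-\alpha t}\|P\|.\qquad∎$$

### C.3 Interpolation Estimates

*Proof of Lemma C.1.* Consider first one variable, and omit the index $L$.

**Part 1.** By Part 4 of Fact B.1, every signed sum $\sum_i\pm\ell_i$ is bounded by $\log t$ on $[-\rho,\rho]$. By Part 2, it is bounded by $e^\lambda\log t$ on $[-1,1]$. Multiplying over the $d$ variables proves the claim.

**Part 2.** On $[-\rho-5h,\rho+5h]$, Fact B.1 gives $|\ell_j|\le2\log t$ and $|\ell_j'|\le4t^2\log t$. Let $U_i$ be the $\ell_\infty$ ball of radius $5h$ around $z_i$. For each $j$,

$$\sum_i\sup_{U_i}|\ell_j'|\le4t^3\log t,\qquad\sum_i\sup_{U_i}|\ell_j|\le1+20ht^3\log t\le2 .$$

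In $d$ variables, put $g_{ji}=\sup_{U_i}\|\nabla\ell_j\|_1$. The product structure gives $\sum_ig_{ji}\le Ct^3\log t$. Now

$$G(\xi)_j=\sum_i\xi_i\int_0^1\big(\ell_j(z_i+s\xi_i)-\ell_j(z_i)\big)\,ds .$$

The $i$-th integral is bounded by $5hg_{ji}$ and is $g_{ji}$-Lipschitz in $\xi_i$. The $i$-th summand is therefore $10hg_{ji}$-Lipschitz. The total Lipschitz constant is at most $C/\log t\le1/8$. ∎

### C.4 The Initial Set

We use coordinatewise angles $y=\cos\theta$. Let $\tilde\mu$ be the corresponding law on $[0,\pi]^d$. Its density is within a factor $\Lambda$ of $\omega(\theta):=\prod_a|\sin\theta_a|$.

**Lemma C.4.** For $P\in\mathcal P_t$, let $T(\theta)=P(\cos\theta)$ and $H(\theta)=\sup_{\|v\|_2\le1/t}\|\nabla^2T(\theta+v)\|_{\rm op}$. There is $C_1=C_1(d,\Lambda)\ge1$ such that

$$\int H\,d\tilde\mu\le C_1t\int\|\nabla T\|_2\,d\tilde\mu .$$

*Proof.* Let $f$ be a trigonometric polynomial of degree at most $t$ in each variable. Choose a Schwartz function $\varphi$ whose Fourier transform is $1$ on $[-1,1]^d$. Then $f=f*(t^d\varphi(t\,\cdot))$, so

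$$\sup_{\|v\|_2\le1/t}\|\nabla f(\theta+v)\|_2\le Ct\int_{\mathbb R^d}|f(\theta-z)|\,\frac{t^d\,dz}{(1+t\|z\|_2)^{2d+1}} .$$

Put $\omega_t(\theta)=\prod_a(|\sin\theta_a|+1/t)$. We have $\omega(\theta)\le\omega_t(\theta-z)(1+t\|z\|_2)^d$. Hence the integral of the left side against $\omega$ over the torus is at most $Ct\int|f|\omega_t$.

In one variable, $\sup|f|\le t\int|f|$. The set $\{|\sin\theta|\le1/(16t)\}$ has length less than $1/(2t)$, so it carries at most half of $\int|f|$. Thus $\int|f|\le32t\int|f||\sin\theta|$. Applying this in each variable gives $\int|f|\omega_t\le33^d\int|f|\omega$.

Take $f=\partial_aT$ and sum over $a$. Both $H$ and $\|\nabla T\|_2$ are even in each variable, so the integrals may be restricted to $[0,\pi]^d$. ∎

*Proof of Lemma C.2.* Put $s=1/(100C_1)$, $\eta=s/(200C_1)$ and $q=\lceil\pi\sqrt d/\eta\rceil$. Partition $[0,\pi]^d$ into cells $B$ of side $\pi/(qt)$, with centers $\theta_B$. Each cell has diameter at most $\eta/t$.

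Identify each cell with its image in $\mathcal X$. This is a box of volume at least $ct^{-2d}\ge n^{-1/3}$. With $p_B=\mu(B)$, Fact B.3 gives $p_B/2\le\mu_n(B)\le2p_B$.

**Step 1: The placeholders fit.** Suppose that a side $E$ of such a box contains a one-dimensional node of level $L$. At that node, $\sin\theta\ge\tanh(\lambda_L/t)\ge\lambda_L/(2t)$. Since $\lambda_L\ge4\pi$, we have $\sin\theta\ge\lambda_L/(4t)$ throughout $E$. Hence $t^2|E|\ge c\lambda_L$.

The function $\arccos$ is $\frac12$-Hölder, so the number of nodes in $E$ is at most

$$1+Ct\sqrt{|E|}\le Ct^2|E|\,\lambda_L^{-1/2}.$$

Multiply over the sides and use $d\ge2$:

$$\sigma(B)\le Ct^{2d}p_B\sum_L\frac L{\lambda_L}\le Ct^{2d}p_B\sum_L\Big(\frac{2dL_0}{\log t}+\frac Lt\Big)\le Ct^{2d}p_B .$$

Choose the constant $K_0$ so that $\sigma(B)+1\le kp_B/4$ for every $B$.

**Step 2: Integer counts.** Order the cells so that consecutive cells share a face. Round the partial sums of $k\mu_n(B)$ down to integers, and let $k_B$ be their successive differences. Then $\sum_Bk_B=k$, and every partial sum of $k_B-k\mu_n(B)$ lies in $(-1,0]$. Give cell $B$ exactly $m_B:=k_B-\sigma(B)$ *slots*. We have

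$$kp_B/4\le m_B\le3kp_B .$$

Split $\mathcal I_0$ in advance into $k$ blocks of size at least $cn^{3/4}$. A cube of side $t^{-4}/2$ has mass at least $cn^{-1/2}$. Outside an event of probability $e^{-n^c}$, every block therefore meets every cube in a partition of $\mathcal X$ with this side length.

Give each slot $j$ its own block. For $y\in\mathcal X$, let $\pi_{j,y}$ be the probability measure on that block with weights proportional to $(t^{-4}-\|x-y\|_\infty)_+$. It depends continuously on $y$. If $y=\cos\theta$, each point of its support equals $\cos\theta'$ for some $\theta'$ with $\|\theta'-\theta\|_2\le Ct^{-2}\le\eta/t$.

**Step 3: An exact fractional solution.** For $P\in\mathcal P_t$, let $T=P\circ\cos$. For a slot $j$ of cell $B$, define

$$y_j(P)=\cos\Big(\theta_B+\frac st\cdot\frac{\nabla T(\theta_B)}{\max\{1,\|\nabla T(\theta_B)\|_2\}}\Big),\qquad \Gamma_P=\sum_j\pi_{j,y_j(P)}+\sigma-k\mu_n .$$

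The signed measure $\Gamma_P$ has total mass zero. Hence $P\mapsto\Gamma_P$ is a continuous map from $\mathcal P_t/\mathbb R$ to its dual. We show that it has a zero.

Put

$$a_B=\|\nabla T(\theta_B)\|_2,\qquad H_B=\sup_{\|v\|_2\le1/(2t)}\|\nabla^2T(\theta_B+v)\|_{\rm op},\qquad A=\sum_Bp_Ba_B,$$

and let $A'=\int\|\nabla T\|_2\,d\tilde\mu$. Since $H_B\le H$ on $B$, Lemma C.4 gives $\sum_Bp_BH_B\le C_1tA'$. It follows that $A'\le A+\eta C_1A'$. Therefore

$$A'\le2A,\qquad\sum_Bp_BH_B\le2C_1tA.\tag{3}$$

In particular, $A$ is a norm on $\mathcal P_t/\mathbb R$.

Within distance $\eta/t$ of $\theta_B$, the function $T$ differs from $T(\theta_B)$ by at most $e_B:=\frac\eta t(a_B+H_B/t)$. Moving $k\mu_n$ and $\sigma$ to the cell centers therefore costs at most $3k\sum_Bp_Be_B$. Replacing $k\mu_n(B)$ by $k_B$ costs at most $\sum_Be_B\le k\sum_Bp_Be_B$, by summation by parts along the ordering. By Eq. (3),

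$$\Big|\sum_Bm_BT(\theta_B)+\sigma(P)-k\mu_n(P)\Big|\le4k\sum_Bp_Be_B\le\frac kt\cdot12C_1\eta A .$$

For a slot $j$ of $B$, Taylor's theorem gives

$$\pi_{j,y_j(P)}(P)-T(\theta_B)\ge\frac st(a_B-1)-\frac\eta ta_B-\frac{2s^2}{t^2}H_B .$$

Summing over slots, and using the bounds on $m_B$ and Eq. (3), we obtain

$$\Gamma_P(P)\ge\frac kt\Big[\Big(\frac s4-12C_1s^2-15C_1\eta\Big)A-s\Big]\ge\frac{ks}t\Big(\frac A{20}-1\Big).$$

This is positive on a large sphere. By Fact B.2, there is $P^*$ for which $\Gamma_{P^*}$ vanishes on $\mathcal P_t$.

**Step 4: Rounding.** Let $y_j=y_j(P^*)$. For $x$ in the support of $\pi_{j,y_j}$, Lemma C.1 gives

$$\|\Psi_{L_0}(y_j,x)\|_1\le d\,t^{-4}\,t^{1/2}\log^dt\le h/2 .$$

By Lemma B.4, we can choose one token $\hat x_j$ for each slot so that

$$b:=\sum_j\Big(\Psi_{L_0}(y_j,\hat x_j)-\int\Psi_{L_0}(y_j,x)\,d\pi_{j,y_j}(x)\Big)$$

satisfies $\|b\|_\infty\le h$. Let $S_0$ index these tokens. The claimed identity follows from Eq. (2) and the vanishing of $\Gamma_{P^*}$. ∎

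### C.5 Absorbing the Error

*Proof of Lemma C.3.* Omit the index $L$ from $F$, $G$ and $z_i$. Put

$$\zeta=t^{-\alpha L},\qquad m=Lt^d,\qquad\kappa=t^{3d+1/2}.$$

All norms in this proof are $\ell_\infty$ norms. First fix a deterministic $b$ with $\|b\|\le h$. Call a tuple $(z_i+\xi_{l,i})\in\mathcal X^m$ a *solution* if $\|\frac1L\sum_lF(\xi_l)-b\|\le\zeta h$.

**Step 1: A random solution.** Independently draw $w_{l,i}$ uniformly from $[-h,h]^d$ and $g_i$ uniformly from $[-\zeta h,\zeta h]^d$. By Lemma C.1, the map

$$u\longmapsto b+g-\frac1L\sum_l\big(w_l+G(w_l+u)\big)$$

is a contraction of $\{\|u\|\le4h\}$ into itself. Let $u$ be its fixed point, which depends continuously on $(w,g)$. Set $\xi_l=w_l+u$. Then

$$\frac1L\sum_l\big(\xi_l+G(\xi_l)\big)=b+g,\tag{4}$$

so $(z_i+\xi_{l,i})$ is a solution.

**Step 2: Its marginals have small density.** Fix $J\subseteq[L]\times I$. Let $\mathcal H$ be the set of $i$ for which $(l,i)\in J$ for more than $L/2$ values of $l$. Then $|\mathcal H|\le2|J|/L$.

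Condition on the entries of $w$ outside $J$ and of $g$ outside $\mathcal H$. We claim that the map

$$(w_J,g_{\mathcal H})\longmapsto(\xi_J,u_{\mathcal H})$$

is injective and has a $3$-Lipschitz inverse.

Compare two inputs, and write $\Delta$ for differences. Let $\delta=\|(\Delta\xi_J,\Delta u_{\mathcal H})\|$ and $U=\|\Delta u\|$. Outside $J$ we have $\Delta\xi_{l,i}=\Delta u_i$, so $\|\Delta\xi_l\|\le\max\{\delta,U\}$ for every $l$.

If $i\notin\mathcal H$, then $\Delta g_i=0$ and at least half of the pairs $(l,i)$ lie outside $J$. Block $i$ of Eq. (4) gives

$$\tfrac12\|\Delta u_i\|\le\tfrac12\delta+\tfrac18\max\{\delta,U\}.$$

If $i\in\mathcal H$, then $\|\Delta u_i\|\le\delta$. Together these imply $U\le2\delta$. Hence $\|\Delta w_J\|\le3\delta$, and Eq. (4) gives $\|\Delta g_{\mathcal H}\|\le\frac98\cdot2\delta\le3\delta$. This proves the claim.

A $3$-Lipschitz map from a subset of $\ell_\infty^p$ to $\ell_\infty^p$ increases volume by at most a factor $3^p$, as one sees by covering with cubes. Since $u_{\mathcal H}\in[-4h,4h]^{d|\mathcal H|}$, every Borel set $E$ satisfies

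$$\Pr[\xi_J\in E]\le\Big(\frac3{2h}\Big)^{d|J|}\Big(\frac{12}\zeta\Big)^{d|\mathcal H|}\operatorname{vol}(E)\le\big(18^dh^{-d}t^{1/4}\big)^{|J|}\operatorname{vol}(E).$$

The second step uses $|\mathcal H|\le|J|$ and $\alpha dL|\mathcal H|\le|J|/4$. The bound remains true after the conditioning is removed.

The random solution therefore has a density $f$ with respect to $\mu^{\otimes m}$, and each marginal density satisfies $f_J\le\kappa^{|J|}$. We take $f=0$ outside the set of solutions.

**Step 3: A solution among the tokens.** In one *trial*, give each of the $m$ positions its own $M=\lceil\kappa m\rceil$ tokens. Let $Y$ be the average of $f$ over the $M^m$ ways to choose one token per position. Then $\mathbb EY=1$.

For two choices that agree exactly on $J$, the expected product of the values of $f$ is $\int f_J^2\,d\mu^{\otimes J}\le\kappa^{|J|}$. Such pairs form a fraction at most $M^{-|J|}$ of all pairs. Hence

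$$\mathbb EY^2\le\sum_J(\kappa/M)^{|J|}=(1+\kappa/M)^m\le e .$$

By Cauchy–Schwarz, $\Pr[Y>0]\ge1/e$. When $Y>0$, the trial contains a solution.

**Step 4: All targets at once.** A trial uses at most $2t^{5d+5/2}$ tokens. Since $d\ge2$ and $t\le n^{1/(8d)}$, we have $t^{6d+7/2}\le n^{31/32}$. Thus $\mathcal I_L$ supports at least $c\,t^{d+1}n^{1/32}/\log n$ independent trials.

The cube $\{\|b\|\le h\}$ has a $\zeta h$-net of size at most $(2/\zeta)^{dt^d}\le\exp(t^{d+1}\log t)$. By a union bound, with probability at least $1-e^{-n^c}$ every net point has a solution among the tokens. For arbitrary $b$, use a solution for the nearest net point. ∎

## D Lower Bounds

Throughout this appendix, assume the conclusion of Fact B.3. Let $N$ be the largest multiple of $4$ that is at most $\tau$. By Eq. (1),

$$N\ge\tau/2,\qquad N/R\ge\sqrt{C_0}/2,\qquad N^{2d}\le n^{1/4},\qquad\epsilon\le(R/N)^N.\tag{5}$$

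In particular, increasing $C_0$ makes $N$ as large as we need.

### D.1 Main Result 3: Lower Bounds on the Cache Size

We use the following lemma, proved in Appendix D.2.

**Lemma D.1.** Let $W_V$ be invertible, and let $\nu$ be a probability measure on $\mathcal X$ with $\mathsf{err}(\nu)\le\epsilon$. If $P(y)$ is a polynomial in $Wy$ of total degree at most $N/2$, then

$$|\nu(P)-\mu_n(P)|\le e^{-N}\|P\|.$$

*Proof of Theorem 5.1.* Since $W$ has no zero column, its row space contains a vector $a$ with no zero entry. Normalize $\|a\|_1=1$, and put $\phi(y)=1-\langle a,y\rangle\in[0,2]$.

The set $\{\phi\le s\}$ contains a corner cube of side $s$, and lies in a corner cube of side $\min\{2,s/\min_j|a_j|\}$. By Fact B.3,

$$cs^d\le\mu_n(\phi\le s)\le Cs^d\qquad(N^{-2}\le s\le2).\tag{6}$$

Write $\langle a,y\rangle=\cos\vartheta$. For integers $1\le m\le m_1:=\lfloor N/(2d+4)\rfloor$, define

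$$P_m(y)=\Big(\frac{\sin(m\vartheta/2)}{m\sin(\vartheta/2)}\Big)^{2d+4}.$$

This power of the Fejér kernel is a polynomial in $\langle a,y\rangle$ of degree $(d+2)(m-1)$. Since $\phi=2\sin^2(\vartheta/2)$,

$$0\le P_m\le\min\Big\{1,\Big(\frac2{m^2\phi}\Big)^{d+2}\Big\},\qquad P_m\ge(2/\pi)^{2d+4}\ \text{ on }\{\phi\le m^{-2}\}.$$

Summing Eq. (6) over the shells $2^jm^{-2}<\phi\le2^{j+1}m^{-2}$, together with the set $\{\phi\le m^{-2}\}$, gives

$$cm^{-2d}\le\mu_n(P_m)\le Cm^{-2d},\qquad\mu_n(\phi P_m)\le Cm^{-2d-2}.$$

Lemma D.1 applies to both $P_m$ and $\phi P_m$. Since $e^{-N}$ is much smaller than $N^{-2d-2}$, the same estimates hold for $\nu$ with different constants.

Taking $m=m_1$ gives $\nu(\phi P_{m_1})/\nu(P_{m_1})\le C_2m_1^{-2}$ for a constant $C_2\ge1$. Hence $\nu$ has an atom $y^*$ with $\phi(y^*)\le C_2m_1^{-2}$.

Now take $m=\lfloor m_1/\sqrt{C_2}\rfloor\ge cN$. Then $\phi(y^*)\le m^{-2}$, so

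$$(2/\pi)^{2d+4}\,\nu(\{y^*\})\le\nu(P_m)\le CN^{-2d}.$$

For $\nu=\mu_S$, this gives $|S|=\Omega(\tau^{2d})$. Theorem 4.1 supplies the matching upper bound. ∎

*Proof of the lower bounds in Theorem 6.1.*

**Part 1.** Suppose that $\nu$ has error at most $\epsilon$ and fewer than $\binom{N/4+r}{r}$ atoms. By counting dimensions, there is a polynomial $P$ in $Wy$, of degree at most $N/4$ and with $\|P\|=1$, that vanishes at every atom. By Markov's inequality, $|P|\ge1/2$ on some cube in $\mathcal X$ of side $1/(2dN^2)$. Thus

$$\mu_n(P^2)\ge cN^{-2d}>e^{-N},\qquad\nu(P^2)=0 .$$

This contradicts Lemma D.1. So $\nu$ has $\Omega(\tau^r)$ atoms.

**Part 2.** Every atom has mass at least $e^{-b}/k$. Apply Theorem 5.1. ∎

### D.2 From Outputs to Moments

*Proof of Lemma D.1.* Put $\delta=(R/N)^N\ge\epsilon$. Since $R\le N$, factors $e^{CR}$ can be absorbed into $C^N$. Define

$$\Phi(x):=Z_\nu(x)Z_{\mu_n}(x)\big(o_\nu(x)-o_{\mu_n}(x)\big)=\iint(y-y')\,e^{Rx^\top W(y+y')}\,d\nu(y)\,d\mu_n(y').$$

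Since $W_V$ is invertible, $\|\Phi(x_i)\|_\infty\le C^N\delta$ for every $i$. On $\mathcal X$, the function $\Phi$ is within $C^N\delta$ of its Taylor polynomial of degree $N-1$.

By Fact B.3, every point of $\mathcal X$ is within $\ell_\infty$ distance $1/(2dN^2)$ of a token. Markov's inequality then gives $\|p\|\le2\max_i|p(x_i)|$ for every polynomial $p$ of degree at most $N$. Hence $\|\Phi\|_\infty\le C^N\delta$ throughout $\mathcal X$.

Next,

$$\nabla\big(Z_\nu/Z_{\mu_n}\big)=R\,W\Phi/Z_{\mu_n}^2,\qquad Z_\nu(0)=Z_{\mu_n}(0)=1 .$$

Integrating from the origin gives $|Z_\nu-Z_{\mu_n}|\le C^N\delta$ on $\mathcal X$. A bound of the same form holds for the Taylor polynomial of degree $N-1$ of this difference. By Part 3 of Fact B.1, it also holds for the coefficients of that polynomial.

For a multi-index $\beta$, the coefficient of $x^\beta$ is

$$\frac{R^{|\beta|}}{\beta!}\int(Wy)^\beta\,d(\nu-\mu_n)(y).$$

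If $|\beta|\le N/2$, then $\beta!\,R^{-|\beta|}\le(N/R)^{N/2}$. Therefore

$$\Big|\int(Wy)^\beta\,d(\nu-\mu_n)\Big|\le C^N(R/N)^{N/2}.$$

Let $W'$ consist of $r$ linearly independent rows of $W$, and write $P(y)=p(W'y)$. The set $W'\mathcal X$ contains a fixed cube around the origin, so the coefficients of $p$ have absolute sum at most $C^N\|P\|$. We conclude that

$$|\nu(P)-\mu_n(P)|\le(CR/N)^{N/2}\|P\|\le e^{-N}\|P\|,$$

where the last step uses Eq. (5) with $C_0$ sufficiently large. ∎

## References

- [AS23] J. Alman, Z. Song. Fast attention requires bounded entries. NeurIPS, 2023.
- [Ber37] S. N. Bernstein. Sur les formules de quadrature de Cotes et Tchebycheff. C. R. Acad. Sci. URSS, 1937.
- [BF81] J. Beck, T. Fiala. "Integer-making" theorems. Discrete Appl. Math., 1981.
- [BRV13] A. Bondarenko, D. Radchenko, M. Viazovska. Optimal asymptotic bounds for spherical designs. Ann. of Math., 2013.
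- [CFI+26] J. Y. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova, B. Prokhorov. Towards tight bounds for streaming attention. arXiv:2606.07205.
- [CGS+25] A. M. Carrell, A. Gong, A. Shetty, R. Dwivedi, L. Mackey. Low-rank thinning. ICML, 2025.
- [Coh26] O. I. Cohen. Query-oblivious coresets for softmax attention: improved bounds and efficient constructions. arXiv:2609.06327.
- [DF19] F. Dai, H. Feng. Chebyshev-type cubature formulas for doubling weighted spheres, balls, and simplexes. Trans. Amer. Math. Soc., 2019.
- [DSXY24] Y. Deng, Z. Song, J. Xiong, C. Yang. How sparse attention approximates exact attention? Your attention is naturally $n^C$-sparse. arXiv:2404.02690.
- [FKNP21] K. Frankston, J. Kahn, B. Narayanan, J. Park. Thresholds versus fractional expectation-thresholds. Ann. of Math., 2021.
- [HAP+26] L. Haverbeck, C. Amo Alonso, A. F. Posada-Moreno, S. Trimpe, M. Pavone. The risk of KV cache compression. arXiv:2607.01520.
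- [KKLO86] N. Karmarkar, R. Karp, G. Lueker, A. Odlyzko. Probabilistic analysis of optimum partitioning. J. Appl. Probab., 1986.
- [KSH+25] E. Kochetkova, K. Sheth, I. Han, A. Zandieh, M. Kapralov. Streaming attention approximation via discrepancy theory. NeurIPS, 2025.
- [LAK26] E. Liberty, A. Andoni, E. Kleiner. Nearly optimal attention coresets. arXiv:2605.05602.
- [Lue98] G. Lueker. Exponentially small bounds on the expected optimum of the partition and subset sum problems. Random Structures & Algorithms, 1998.
- [MT00] G. Mastroianni, V. Totik. Weighted polynomial inequalities with doubling and $A_\infty$ weights. Constr. Approx., 2000.
- [Riv90] T. J. Rivlin. *Chebyshev Polynomials*, 2nd ed. Wiley, 1990.
- [SG26] J. Shi, J. Gu. Trust the mass: forced weights in KV-cache eviction. arXiv:2608.25230.
- [SM26] T. Schröder, L. Mackey. WildCat: near-linear attention in theory and practice. arXiv:2602.10056.
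- [TDT+25] G. Tzachristas, L. Deng, I. Tzachristas, G. Zhang, R. Chen. A mathematical theory of top-$k$ sparse attention via total variation distance. arXiv:2512.07647.
- [TMR20] P. Turner, R. Meka, P. Rigollet. Balancing Gaussian vectors in high dimension. COLT, 2020.
- [XTC+24] G. Xiao, Y. Tian, B. Chen, S. Han, M. Lewis. Efficient streaming language models with attention sinks. ICLR, 2024.
- [YL26] C. Yang, X. Li. Beyond sparse weights: when is attention compressible? arXiv:2608.21541.
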